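\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
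\newcommand{\step}[1]{\smallskip\noindent\underline{#1}}

\begin{document}
\title{The Gain per Channel Use in Zero-Rate\\ Distributed Detection over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the dichotomy of Bounhar, Sarkiss, and Wigger for distributed detection with $n$ observations and $k=o(n)$ uses of a discrete memoryless channel (DMC). As in their work, alphabets are finite and the alternative has full support. For every DMC, every sublinear $k\to\infty$, and every type-I error level $\epsilon\in(0,1)$, we show that the smallest type-II error probability satisfies
\[
-\log\beta_n=nE+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+Gk+o(\sqrt n+k).
\]
Here $E$ is their Stein-exponent, $\sigma$ is explicit, and $G$ is a finite constant that depends neither on $\epsilon$ nor on the growth of $k$. In general $G$ is given by a multi-letter formula. For a fully-connected DMC, and sources for which the two exponents of the dichotomy differ, it is the largest divergence between two rows of the channel matrix. The main tool is a strong converse that is uniform in the number of observations. For fully-connected DMCs we also treat a sublinear cost budget $C_n\to\infty$. If it is imposed almost surely and the two exponents differ, the gain per unit cost is the value of a linear program. If it is imposed on expectation and $C_n=o(\sqrt n)$, we determine $-\log\beta_n$ up to $o(\sqrt n)$, provided that there are no ties in the formula for the Stein-exponent. In two of the three resulting cases the expansion has a penalty term proportional to $\sqrt{n\log(n/C_n^2)}$.
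\end{abstract}

\section{Introduction}
A sensor and a decision center each observe $n$ samples of a memoryless source, whose joint pmf is $P_{UV}$ under hypothesis $\cH=0$ and $Q_{UV}$ under $\cH=1$. The sensor transmits over a channel, and the decision center then has to name the hypothesis. The type-I error probability may not exceed $\epsilon$, and we ask how small the type-II error probability $\beta_n$ can be. The best possible limit of $-\frac1n\log\beta_n$ is the Stein-exponent. Throughout, alphabets are finite and $Q_{UV}$ has full support.

For a noiseless link of positive rate, Ahlswede and Csisz\'ar \cite{AC} expressed the Stein-exponent as a multi-letter divergence and proved a strong converse. Single-letter formulas are available in special cases, such as testing against independence \cite{AC} and, recently, testing against dependence (see \cite{WW} and the concurrent work cited there). A DMC that is used a linear number of times was studied in \cite{SG,SW}, and a strong converse for testing against independence in that model was given in \cite{SG2}.

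For a noiseless link of zero rate, the exponent was found by Han \cite{Han} and by Shalaby and Papamarcou \cite{SP}. Watanabe \cite{Wat} obtained the $\sqrt n$ term for encoders that depend only on types. He also pointed out that for general zero-rate encoders the second-order term may depend on how fast the message size grows.

Our starting point is the work of Bounhar, Sarkiss, and Wigger \cite{BSW}, who allow $k=o(n)$ uses of a DMC. They show that the noiseless zero-rate exponent survives if the DMC is partially-connected, meaning that some transition probability vanishes. If the DMC is fully-connected, the exponent is that of a test which ignores the sensor. They also find the exponents under sublinear cost constraints. Exponents for several sensors appear in \cite{BW}. These results concern the term of order $n$, in which the amount of resources leaves no trace: $\log n$ channel uses give the same exponent as $n/\log n$.

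In this work we determine what the channel uses are worth. For every DMC and every sublinear $k\to\infty$, Theorem~\ref{thm:main} expands $-\log\beta_n$ up to $o(\sqrt n+k)$, with no restriction on the encoder. The channel contributes a term $Gk$, which dominates the $\sqrt n$ term when $k\gg\sqrt n$. The constant $G$ is a multi-letter quantity. We determine when it vanishes and evaluate it in several cases. In particular, for a fully-connected DMC of positive capacity, $G>0$ unless $U$ has the same conditional law given $V$ under both hypotheses.

The difficulty is the converse. Strong converses based on the blowing-up lemma \cite{AC,SG2} or on semigroup smoothing \cite{LHV} lose at least order $\sqrt n$, whereas we can only afford $o(\sqrt n+k)$. Bounds that do not depend on the sample size are known for correlation testing over noiseless links \cite{ST}. Theorem~\ref{thm:sc} gives one with the sharp constant, for the sources considered here and every DMC. Its proof converts a test that accepts $\cH=0$ with small probability into one that accepts it with probability close to one. The randomness of the decision center's observation, of the channel, and of the sensor's observation is handled in three separate steps.

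We then turn to the two cost constraints of \cite{BSW}, for fully-connected DMCs. Theorem~\ref{thm:as} gives the gain per unit cost under the almost-sure constraint, for all sources for which the two exponents of the dichotomy differ. Theorem~\ref{thm:exp} treats expected budgets $C_n=o(\sqrt n)$ in the absence of ties. There the sensor can rarely afford to raise an alarm, and this can cost more than any multiple of $\sqrt n$.

\textit{Notation:} Logarithms are natural, $\Phi$ is the standard normal distribution function, and $(s)^+=\max\{s,0\}$. Sequences are written $u^n$ or $\bu$, and $P^n$ is a product pmf. The set $\cT_\mu(P_U)$ contains the sequences of length $n$ whose type is within $\mu$ of $P_U$ in every entry. For a set $\cA$ of pairs, $\cA_{\bv}=\{\by:(\bv,\by)\in\cA\}$. The letter $K$ denotes positive constants that may change from line to line and depend only on the single-letter pmfs, kernels, and costs involved.

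\section{Detection with Sublinearly Many Channel Uses}\label{sec:uses}

\subsection{Problem Setup}
The pair $(U^n,V^n)$ is i.i.d.\ $P=P_{UV}$ under $\cH=0$ and i.i.d.\ $Q=Q_{UV}$ under $\cH=1$. We assume $Q(u,v)>0$ for all $(u,v)$, and $P$ is arbitrary. The sensor feeds $X^k=f(U^n)$ into a DMC $\Gamma$ with alphabets $\mathcal X$ and $\mathcal Y$. The decision center \emph{accepts}, i.e., declares $\hat\cH=0$, if $(V^n,Y^k)$ lies in a region $\cA$. The number $k=k(n)$ satisfies
\begin{equation}\label{eq:k}
k\to\infty,\qquad k/n\to0 .
\end{equation}

We write $\Gamma_x$ for the output law of the input $x$, $\Gamma_{\bx}$ for that of an input sequence, and $\gamma$ for the smallest positive transition probability. Outputs that no input can produce are discarded. As in \cite{BSW}, the DMC is \emph{fully-connected} if $\Gamma_x(y)>0$ for all $x,y$. Otherwise it is \emph{partially-connected}, and we fix $x_0,x_1,y^*$ with
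\begin{equation}\label{eq:pc}
\Gamma_{x_0}(y^*)>0=\Gamma_{x_1}(y^*).
\end{equation}
Let $\sC$ be the capacity of the DMC. Let $\sC_{\rm eo}$ be its capacity with \emph{erasures-only} codes, whose decoder never outputs a wrong message and erases with vanishing maximal probability. For a binary erasure channel, $\sC_{\rm eo}=\sC$. Under \eqref{eq:pc}, the input pairs $(x_0,x_1)$ and $(x_1,x_0)$ are told apart with certainty whenever $y^*$ appears. They thus emulate a binary erasure channel, and $\sC_{\rm eo}>0$.

\begin{definition}
Let $\alpha_n=\Pr[\hat\cH=1|\cH=0]$ and $\beta_n=\Pr[\hat\cH=0|\cH=1]$. For $\epsilon\in(0,1)$, we denote by $\beta_n^{\rm sublin}(\epsilon)$ the minimum of $\beta_n$ over all $(f,\cA)$ with $\alpha_n\le\epsilon$.
\end{definition}

\subsection{Results}
Let
\begin{equation}\label{eq:E1}
E_1\triangleq\min_{\pi_{UV}\colon\pi_U=P_U,\ \pi_V=P_V}D(\pi_{UV}\|Q),
\end{equation}
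and define the pmf
\begin{equation}\label{eq:R}
R\triangleq\begin{cases}\text{the minimizer in \eqref{eq:E1}}&\text{if the DMC is partially-connected},\\
P_VQ_{U|V}&\text{if the DMC is fully-connected}.\end{cases}
\end{equation}
By \cite[Theorem 1]{BSW}, the Stein-exponent is $E\triangleq D(R\|Q)$, which equals $E_1$ in the first case and $D(P_V\|Q_V)$ in the second.

The pmf $R$ is positive on the product of the supports of its marginals, and there
\begin{equation}\label{eq:ab}
\log\frac{R(u,v)}{Q(u,v)}=E+a(u)+b(v),\qquad \E_{R_U}[a]=\E_{R_V}[b]=0 .
\end{equation}
In the first case of \eqref{eq:R} this is the product form of an I-projection \cite{Csi}. In the second it holds with $a=0$. Outside the supports we put $a=-\infty$ and $b=-\infty$. In both cases $R_V=P_V$, $P\ll R$, and $\E_P[a(U)+b(V)]=0$. Set
\begin{equation}
\sigma^2\triangleq\Var_P[a(U)+b(V)],\qquad A\triangleq\sum_{i=1}^na(U_i),\qquad B\triangleq\sum_{i=1}^nb(V_i).
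\end{equation}

For a given encoder, let $\sP$, $\sQ$, and $\sR$ be the joint laws of sources, inputs, and outputs when the sources are i.i.d.\ $P$, $Q$, and $R$. By \eqref{eq:ab}, we have pointwise
\begin{equation}\label{eq:com}
\sR=e^{nE+A+B}\,\sQ .
\end{equation}
The \emph{gain per channel use} is
\begin{equation}\label{eq:G}
G\triangleq\sup_{m,\ell\ge1}\ \max_{f\colon\mathcal U^m\to\mathcal X^\ell}\ \frac1\ell\,D\big(\sP_{V^mY^\ell}\,\big\|\,\sR_{V^mY^\ell}\big).
\end{equation}
It is finite by Proposition~\ref{prop:G} below, although $m$ is unrestricted.

\begin{theorem}\label{thm:main}
For every DMC, every $k(n)$ satisfying \eqref{eq:k}, and every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:main}
-\log\beta_n^{\rm sublin}(\epsilon)=nE+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+Gk+o(\sqrt n+k).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The converse is derived from Theorem~\ref{thm:sc} in Appendix~\ref{app:conv}. For achievability we run two tests. One thresholds the statistic $A+B$, as proposed by Watanabe \cite{Wat}. The other tests $P$ against $R$.

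Put $z=\sigma\Phi^{-1}(\epsilon)$ and fix $\delta\in(0,1)$. Choose $(m,\ell,f)$ attaining at least $G-\delta$ in \eqref{eq:G}, and let $r=\lfloor(1-\delta)k/\ell\rfloor$. For large $n$ we have $rm\le n$.

\step{Sensor:} Apply $f$ to $r$ disjoint blocks of $U^n$ and send the results. If the DMC is partially-connected, also send the integer $j=\lfloor A/(\delta\sqrt n)\rfloor$ over the remaining channel uses with an erasures-only code. If $|j|>k$ or $A=-\infty$, send an overflow message instead. If the DMC is fully-connected, both terminals set $j=0$.

\step{Decision Center:} By Stein's lemma for the $r$ independent blocks, there are regions $\cB$ with
\begin{equation}\label{eq:B}
\sP(\cB)\to1,\qquad \sR(\cB)\le e^{-r\ell(G-2\delta)}.
\end{equation}
Accept if $(V^n,Y^k)\in\cB$, the integer $j$ is available, and $j\delta\sqrt n+B\ge(z-2\delta)\sqrt n$.

This scheme is analyzed in Appendix~\ref{app:ach}.
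\end{IEEEproof}

Dividing \eqref{eq:main} by $n$ returns the dichotomy of \cite[Theorem 1]{BSW}. The converse rests on the following statement, in which $k_0$ does not depend on $n$.

\begin{theorem}\label{thm:sc}
For every $\eta\in(0,1)$ and $\theta>G$ there is a $k_0$ such that for all $k\ge k_0$, all $n\ge1$, all encoders $f\colon\mathcal U^n\to\mathcal X^k$, and all $\cA\subseteq\mathcal V^n\times\mathcal Y^k$,
\[
\sP(\cA)\ge\eta\quad\Longrightarrow\quad\sR(\cA)\ge e^{-k\theta}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sc}.\end{IEEEproof}

We next evaluate $G$. The inequality $R_U\ne P_U$ holds exactly when the DMC is fully-connected and $P_VQ_{U|V}$ is infeasible in \eqref{eq:E1}. By the chain rule, the latter means $E_1>D(P_V\|Q_V)$. When $R_U=P_U$, let $\vartheta(r)$ be the Stein-exponent for testing $P$ against $R$ over a noiseless link of rate $r$, with vanishing type-I error, and put $\chi\triangleq\sup_{r>0}\vartheta(r)/r$.

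\begin{proposition}\label{prop:G}
The gain $G$ has the following properties.
\begin{enumerate}
\item It is finite, and it is zero if and only if $P=R$ or $\sC=0$.
\item If $R_U\ne P_U$, then $G=\max_{x,x'}D(\Gamma_x\|\Gamma_{x'})$.
\item If $R_U=P_U$, then $\chi\sC_{\rm eo}\le G\le\chi\sC$.
\item If $R=P_UP_V$, then
\begin{equation}\label{eq:prod}
G=\sC\cdot\sup_{W-U-V}\frac{I(W;V)}{I(W;U)},
\end{equation}
where $(U,V)\sim P$ and $0/0=0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:G}. The constant in 2) also governs the one-bit scheme of \cite{SG} for linearly many channel uses. Parts 3) and 4) are deduced from coding theorems in \cite{AC,SG}.
\end{IEEEproof}

\begin{remark}[Fully-connected DMCs]
Here the first two terms of \eqref{eq:main} are those of the optimal test based on $V^n$ alone \cite{Str}. So if $k/\sqrt n$ is bounded away from zero, the sensor divides the type-II error probability by $e^{Gk+o(k)}$, although it leaves the Stein-exponent unchanged.
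\end{remark}

\begin{remark}[Partially-connected DMCs]
Part 4) applies whenever $Q$ is a product pmf. Part 3) gives $G=\chi\sC$ for noiseless and erasure channels, and $\chi$ has a single-letter form when $P$ is a product pmf \cite[Theorem 1]{WW}. A single-letter formula for $G$ in all cases would include one for $\chi$, and we do not provide one.
\end{remark}

\begin{corollary}[Equal marginals]
If $P_U=Q_U$ and $P_V=Q_V$, then under the assumptions of Theorem~\ref{thm:main},
\[
\lim_{n\to\infty}-\frac1k\log\beta_n^{\rm sublin}(\epsilon)=G,
\]
however slowly $k$ grows. For testing against independence, the limit is \eqref{eq:prod}.
\end{corollary}
\begin{IEEEproof}
In this case $R=Q$. Use the region in \eqref{eq:B} for achievability, and Theorem~\ref{thm:sc} with $\eta=1-\epsilon$ for the converse.
\end{IEEEproof}

\section{Detection with an Almost-Sure Cost Budget}
In this section and the next, the DMC is fully-connected, has at least two inputs, and is used $n$ times. Input $x$ costs $c(x)$, where $c(0)=0$ and $c_{\min}\triangleq\min_{x\ne0}c(x)>0$. The budget satisfies $C_n\to\infty$ and $C_n/n\to0$.

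Let $\beta_n^{\rm as}(\epsilon)$ be the smallest $\beta_n$ with $\alpha_n\le\epsilon$ when every codeword satisfies $\sum_ic(x_i)\le C_n$. Define
\begin{equation}\label{eq:LP}
G_c\triangleq\max_{\lambda}\sum_{x,x'}\lambda(x,x')D(\Gamma_x\|\Gamma_{x'}),
\end{equation}
where $\lambda\ge0$ is subject to $\lambda(0,0)=0$, $\sum_{x,x'}\lambda(x,x')c(x)\le1$, and $\sum_{x,x'}\lambda(x,x')c(x')\le1$.

\begin{theorem}\label{thm:as}
Let the DMC be fully-connected and $E_1>D(P_V\|Q_V)$. For every $\epsilon\in(0,1)$,
\[
-\log\beta_n^{\rm as}(\epsilon)=nD(P_V\|Q_V)+\sigma_V\sqrt n\,\Phi^{-1}(\epsilon)+G_cC_n+o(\sqrt n+C_n),
\]
where $\sigma_V^2\triangleq\Var_{P_V}[\log(P_V/Q_V)]$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:as}.\end{IEEEproof}

This setup has the same Stein-exponent as that of Section~\ref{sec:uses} \cite{BSW}, but the gains differ. For a binary symmetric channel with crossover probability $p\in(0,1)$ and $c(1)=1$, we get $G=(1-2p)\log\frac{1-p}p$ and $G_c=2G$. The factor two arises because the two codewords can place their non-zero symbols in different positions.

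\section{Detection with an Expected Cost Budget}\label{sec:exp}
We now require only $\sum_i\E[c(X_i)|\cH=h]\le C_n$. If this is imposed for $h=0$ alone, put $\mathcal I=\{1,2\}$. If it is imposed for both $h$, put $\mathcal I=\{1,2,3\}$. Let $\beta_n^{\rm exp}(\epsilon)$ be the resulting smallest type-II error probability. Let $\hat x$ attain $d\triangleq\max_xD(\Gamma_0\|\Gamma_x)$, and define
\[
E_2\triangleq D(P_V\|Q_V)+d,\qquad E_3\triangleq\min_{\pi_{UV}\colon\pi_U=Q_U,\ \pi_V=P_V}D(\pi_{UV}\|Q).
\]
It is shown in \cite{BSW} that the Stein-exponent is $\min_{i\in\mathcal I}E_i$.

\begin{theorem}\label{thm:exp}
Let the DMC be fully-connected, $\epsilon\in(0,1)$, $C_n\to\infty$, and $C_n=o(\sqrt n)$. Suppose that $\min_{i\in\mathcal I}E_i$ is attained by a single index $i$.
\begin{enumerate}
\item If $i\in\{1,3\}$, take for $R$ the minimizer that defines $E_i$, and decompose it as in \eqref{eq:ab} with $E=E_i$. Let $\sigma_a^2=\Var_{R_U}[a]$ and $\sigma_b^2=\Var_{P_V}[b]$. Then
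\begin{equation}\label{eq:exp1}
-\log\beta_n^{\rm exp}(\epsilon)=nE_i-\sigma_a\sqrt{n\log\frac n{C_n^2}}+\sigma_b\sqrt n\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{equation}
\item If $i=2$ and the maximizer $\hat x$ is unique, let $\sigma_2^2=\sigma_V^2+\Var_{\Gamma_0}[\log(\Gamma_0/\Gamma_{\hat x})]$. Then
\begin{equation}\label{eq:exp2}
-\log\beta_n^{\rm exp}(\epsilon)=nE_2+\sigma_2\sqrt n\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Achievability is shown in Appendix~\ref{app:expach} and the converse in Appendix~\ref{app:expconv}.
\end{IEEEproof}

In the scheme of \cite{BSW}, the sensor either stays silent or sends an alarm of length $n$. To attain \eqref{eq:exp1}, we let the length of the alarm grow with the evidence against $\cH=0$.

Suppose that $i=1$ and $\sigma_a>0$. Then the Stein-exponent is $E_1$, just as for a partially-connected DMC. With the same budget, a partially-connected DMC attains $-\log\beta_n\ge nE_1-O(\sqrt n)$, by Theorem~\ref{thm:main} with $k=\lfloor C_n/\max_xc(x)\rfloor$. So \eqref{eq:exp1} separates the two classes of channels even where their exponents agree. For $C_n=n^s$ with $0<s<1/2$, the gap is at least of order $\sqrt{n\log n}$.

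\section{Summary}
For every DMC used $k=o(n)$ times, with $k\to\infty$ and an alternative of full support, we have expanded the logarithm of the optimal type-II error probability up to $o(\sqrt n+k)$. The connectivity of the channel selects a pmf $R$. The terms of order $n$ and $\sqrt n$ come from the likelihood ratio of $R$ to $Q$, and the term $Gk$ comes from testing $P$ against $R$ over the channel. For fully-connected DMCs we have obtained single-letter expansions under both cost constraints, subject to the conditions of Theorems~\ref{thm:as} and~\ref{thm:exp}. Among the questions left open are a general single-letter formula for $G$, the gain per unit cost of partially-connected DMCs, and expected budgets of order $\sqrt n$ or more.

\appendices

\section{Auxiliary Lemmas}\label{app:aux}
The first lemma uses the entropy argument by which Impagliazzo, Moore, and Russell \cite{IMR} proved Chang's inequality.

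\begin{lemma}\label{lem:grad}
Let $W$ be a kernel between finite sets with all entries at least $w_0>0$. Let $\phi$ take values in $[0,1]$ and not vanish identically, and put $h(\bz)=\sum_{\mathbf s}W^n(\mathbf s|\bz)\phi(\mathbf s)$. Let $\partial_ih(\bz)$ be the maximum of $|h(\bz')/h(\bz)-1|$ over all $\bz'$ that agree with $\bz$ outside coordinate $i$. Then
\[
\sum_{i=1}^n\big(\partial_ih(\bz)\big)^2\le\frac2{w_0^2}\log\frac1{h(\bz)} .
\]
Moreover, $|\log h(\bz')-\log h(\bz)|\le\partial_ih(\bz)/w_0$ for every such $\bz'$.
\end{lemma}
\begin{IEEEproof}
Let $\nu(\mathbf s)=W^n(\mathbf s|\bz)\phi(\mathbf s)/h(\bz)$, with marginals $\nu_i$. The ratio $h(\bz')/h(\bz)$ is the $\nu_i$-mean of $W(\cdot|z_i')/W(\cdot|z_i)$. This function lies in $[w_0,1/w_0]$, so the ratio is at least $w_0$, which gives the last claim. The function has mean one under $W(\cdot|z_i)$, so $\partial_ih(\bz)\le\|\nu_i-W(\cdot|z_i)\|_1/w_0$. Finally, by Pinsker's inequality, superadditivity of divergence from a product pmf, and $\phi\le1$,
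\[
\frac12\sum_i\|\nu_i-W(\cdot|z_i)\|_1^2\le\sum_iD\big(\nu_i\|W(\cdot|z_i)\big)\le D\big(\nu\|W^n(\cdot|\bz)\big)\le\log\frac1{h(\bz)} .
\]
\end{IEEEproof}

We integrate this bound to a Harnack-type inequality, as is done with gradient estimates for the heat equation \cite{Ham}.

\begin{lemma}\label{lem:har}
Let $S$ be a positive pmf on a finite set $\mathcal U\times\mathcal V$, and let $S_t=(1-t)S+tS_US_V$. There is a constant $K_S$ such that for all $n$, all $t\in[0,1]$, and all $[0,1]$-valued functions $\phi(\bu)$ and $\psi(\bv)$,
\begin{equation}\label{eq:har}
\E_{S_t^n}[\phi\psi]\le\big(\E_{S^n}[\phi\psi]\big)^{\exp(-K_St)} .
\end{equation}
In particular, with $\kappa=e^{K_S}$,
\begin{equation}\label{eq:rev}
\E_{S^n}[\phi\psi]\ge\big(\E_{S_U^n}[\phi]\;\E_{S_V^n}[\psi]\big)^{\kappa}.
\end{equation}
\end{lemma}
Inequality \eqref{eq:rev} is a known form of reverse hypercontractivity \cite{MOS}. We will also need that the exponent in \eqref{eq:har} tends to one as $t\to0$.

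\begin{IEEEproof}
We may assume that neither function vanishes identically. Choose $s\in(0,1)$ such that $\bar S=S_US_V+s^{-2}(S-S_US_V)$ is positive, and let $\bar S_t=(1-t)\bar S+tS_US_V$. Let $W_U$ be the kernel that keeps a letter with probability $s$ and otherwise redraws it from $S_U$, and define $W_V$ likewise. Both kernels are positive, and applying them independently turns $\bar S_t$ into $S_t$. Let $h$ and $g$ be the smoothed versions of $\phi$ and $\psi$ under these kernels, as in Lemma~\ref{lem:grad}. Then
\[
F(t)\triangleq\E_{S_t^n}[\phi\psi]=\E[h(\bU)g(\bV)],\qquad(\bU,\bV)\sim\bar S_t^n .
\]
The derivative $\Delta=S_US_V-\bar S$ of $\bar S_t$ has zero row and column sums, and $\sum|\Delta|\le2$. Write $\bU^{i\to u}$ for $\bU$ with its $i$th letter replaced by $u$. Then
\begin{align*}
F'(t)&=\sum_i\E\sum_{u,v}\Delta(u,v)\,h(\bU^{i\to u})\,g(\bV^{i\to v})\\
&=\sum_i\E\sum_{u,v}\Delta(u,v)\big(h(\bU^{i\to u})-h(\bU)\big)\big(g(\bV^{i\to v})-g(\bV)\big)\\
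&\le\E\Big[hg\sum_i\big((\partial_ih)^2+(\partial_ig)^2\big)\Big]
\le K_S\,\E\Big[hg\log\frac1{hg}\Big]\le K_S\,F(t)\log\frac1{F(t)} .
\end{align*}
The second line uses the zero row and column sums. The last two steps use Lemma~\ref{lem:grad} and concavity. Thus $e^{K_St}\log(1/F(t))$ is nondecreasing, which gives \eqref{eq:har}. The case $t=1$ is \eqref{eq:rev}.
\end{IEEEproof}

For a set $\mathcal F$ of sequences and a set $J$ of positions, let $\mathcal F^J$ contain all sequences that agree outside $J$ with some element of $\mathcal F$. The next lemma is the standard coalition argument of \cite{KKL,BKKKL}.

\begin{lemma}\label{lem:coal}
Let $Y_1,\dots,Y_k$, $k\ge2$, be independent, each taking every one of its possible values with probability at least $\gamma$. Let $\eta,\xi\in(0,1)$. If $\Pr[\bY\in\mathcal F]\ge\eta$, there is a set $J$ with $|J|=O(k/\log k)$ and $\Pr[\bY\in\mathcal F^J]\ge1-\xi$. The implied constant depends only on $\gamma,\eta,\xi$.
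\end{lemma}
\begin{IEEEproof}
Work on the product of the supports. By \cite[Theorem 1]{BKKKL}, there is a universal $c_0>0$ such that every event of probability $p$ has a coordinate $j$ with the following property: with probability at least $c_0p(1-p)(\log k)/k$, the other coordinates do not determine whether the event occurs. (Distinct factors are covered by realizing each one as an image of $[0,1]$.) Hence, while $p\in[\eta,1-\xi]$, passing from $\mathcal F$ to $\mathcal F^{\{j\}}$ adds at least $\gamma c_0\eta\xi(\log k)/k$ to the probability. Iterate.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:G}}\label{app:G}
We record two facts about an encoder with $\ell$ channel uses and a region $\cA$. First, by \eqref{eq:G} and data processing,
\begin{equation}\label{eq:dp}
\ell G\ge\sP(\cA)\log\frac1{\sR(\cA)}-\log2 .
\end{equation}
Second, under any source law, the probability of $\cA$ is
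\begin{equation}\label{eq:rect}
\sum_{\bx\in\mathcal X^\ell}\E[\phi_{\bx}(\bU)\psi_{\bx}(\bV)],\qquad\phi_{\bx}(\bu)=\mathbf 1\{f(\bu)=\bx\},\quad\psi_{\bx}(\bv)=\Gamma_{\bx}(\cA_{\bv}).
\end{equation}

\step{Part 2):} Since $R_V=P_V$, the divergence in \eqref{eq:G} is an average of divergences between two mixtures of the laws $\Gamma_{\bx}$. By convexity it is at most $\ell\max_{x,x'}D(\Gamma_x\|\Gamma_{x'})$. Conversely, take $\ell=1$. Send $x$ if the type of $U^m$ is closer to $P_U$ than to $R_U$, and $x'$ otherwise. As $m\to\infty$, $\sP_Y\to\Gamma_x$ and $\sR_Y\to\Gamma_{x'}$, so $G\ge D(\Gamma_x\|\Gamma_{x'})$.

\step{Part 1):} For finiteness we may now assume $R_U=P_U$. If $\sP(\cA)\ge1/2$, then by \eqref{eq:rect} there is an $\bx$ for which both $\E_P[\phi_{\bx}]$ and $\E_P[\psi_{\bx}]$ are at least $\frac12|\mathcal X|^{-\ell}$. The pmfs $P$ and $R$ have the same marginals, so \eqref{eq:rev} gives $\sR(\cA)\ge e^{-K\ell}$. Apply this to many independent repetitions of a fixed encoder. Stein's lemma then yields $G\le K$.

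If $P=R$ or $\sC=0$, every divergence in \eqref{eq:G} vanishes. Otherwise there are $u_0,v_0$ with $P_V(v_0)>0$ and $P_{U|V}(u_0|v_0)\ne R_{U|V}(u_0|v_0)$, and there are inputs with $\Gamma_x\ne\Gamma_{x'}$. With $m=\ell=1$, sending $x$ if $U=u_0$ and $x'$ otherwise gives a positive divergence.

\step{Part 3):} For equal marginals, the quantization bound of \cite{AC} (see also \cite[Theorem 2]{Han}) states that $\vartheta(r)\ge D(P_{WV}\|R_{WV})$ whenever $W$ is generated from $U$ by a kernel with $I(W;U)<r$. Apply it to the source $(U^m,V^m)$ with $W=Y^\ell$. This gives
\[
D(\sP_{V^mY^\ell}\|\sR_{V^mY^\ell})\le\chi I(U^m;Y^\ell)\le\chi\ell\sC .
\]
For the lower bound, assume $\sC_{\rm eo}>0$. Take optimal noiseless schemes of rate $r$ on $m$ samples, send their messages by erasures-only codes of length $mr/\sC_{\rm eo}+o(m)$, and reject upon an erasure. Then \eqref{eq:dp} gives $Gr/\sC_{\rm eo}\ge\vartheta(r)$. (For a noiseless binary channel this also shows $\chi<\infty$.)

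\step{Part 4):} For testing against independence, $\vartheta(r)=\max\{I(W;V):W-U-V,\ I(W;U)\le r\}$ \cite{AC}. So $\chi$ is the supremum in \eqref{eq:prod}. By \cite{SG}, the exponent $\vartheta(\tau\sC)$ is achievable with $\tau$ uses of the DMC per sample. Hence \eqref{eq:dp} gives $\tau G\ge\vartheta(\tau\sC)$ for all $\tau>0$, and $G\ge\chi\sC$. Part 3) gives the reverse inequality.

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

\subsection{The Case $R_U\ne P_U$}
Here the DMC is fully-connected. By Proposition~\ref{prop:G}, it suffices to apply the following lemma with $m=k$ and $D_0=Gk$.

\begin{lemma}\label{lem:two}
Let the DMC be fully-connected. Suppose that any two codewords $\bx,\bx'$ of an encoder differ in at most $m$ positions and satisfy $D(\Gamma_{\bx}\|\Gamma_{\bx'})\le D_0$. Then $\sP(\cA)\ge\eta$ implies $\sR(\cA)\ge\frac{\eta^2}8e^{-\tau}$, where $\tau=D_0+K\sqrt{m/\eta}$.
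\end{lemma}
\begin{IEEEproof}
The sequences $\bv$ with $\sP(\cA|\bv)\ge\eta/2$ have probability at least $\eta/2$ under $P_V^n=R_V^n$. For each of them, some codeword $\bx$ has $\Gamma_{\bx}(\cA_{\bv})\ge\eta/2$. Let $\bx'$ be any codeword. Under $\Gamma_{\bx}$, the variable $\log(\Gamma_{\bx}/\Gamma_{\bx'})$ has mean at most $D_0$ and variance at most $m\log^2\gamma$. By Chebyshev's inequality it exceeds $\tau$ with probability at most $\eta/4$. So $\Gamma_{\bx'}(\cA_{\bv})\ge\frac\eta4e^{-\tau}$. Average over $(\bx',\bv)$ under $\sR$.
\end{IEEEproof}

\subsection{The Case $R_U=P_U$}
Now $P$ and $R$ have the same marginals. We delete the letters of zero marginal probability, so that $R$ is positive. For a given encoder let
\[
L(\bv,\by)\triangleq\log\frac{\sP(\bv,\by)}{\sR(\bv,\by)}=\log\sP(\by|\bv)-\log\sR(\by|\bv),
\]
with $L=-\infty$ where $\sP(\bv,\by)=0$.

\begin{lemma}\label{lem:var}
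For all $n$, $k$, and $f$, we have $\E_{\sP}[\Var_{\sP}(L\,|\,\bU,\bY)]\le Kk$.
\end{lemma}
\begin{IEEEproof}
Given $(\bU,\bY)$, the letters $V_i$ are independent. So the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[
\E[\Var(Z|\bU,\bY)]\le\sum_i\E[(Z-Z_i)^2]
\]
for any functions $Z,Z_i$ of $(\bU,\bV,\bY)$ such that $Z_i$ does not depend on $V_i$. It suffices to bound the two terms of $L$ separately.

For $Z=\log\sP(\bY|\bV)$, take $Z_i=\log\sP(\bY|\bV,U_i)$. It does not depend on $V_i$, because given $U_i$ the letter $V_i$ is independent of all other variables. By Bayes' rule,
\[
Z_i-Z=\log\frac{\sP(U_i|\bV,\bY)}{P_{U|V}(U_i|V_i)} .
\]
The ratio is at most $M$, the reciprocal of the smallest positive value of $P_{U|V}$. On $[0,M]$ we have $s\log^2s\le K(s\log s-s+1)$, since the quotient of the two sides extends continuously to this interval. Hence $\E[(Z-Z_i)^2]\le KI(U_i;\bY|\bV)$. The letters $U_i$ are independent given $\bV$, so
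\[
\sum_iI(U_i;\bY|\bV)\le I(\bU;\bY|\bV)\le k\log|\mathcal Y| .
\]

For $Z=\log\sR(\bY|\bV)$, obtain $Z_i$ by replacing $V_i$ with a fixed letter. For each $\by$ with $\sP(\by)>0$, apply Lemma~\ref{lem:grad} with $W=R_{U|V}$ and $\phi(\bu)=\Gamma_{f(\bu)}(\by)$, so that $h(\bv)=\sR(\by|\bv)$. We get
\[
\sum_i\E_{\sP}[(Z-Z_i)^2]\le K\,\E_{\sP}\Big[\log\frac1{\sR(\bY|\bV)}\Big]=K\big(H_{\sP}(\bY|\bV)+D(\sP_{\bV\bY}\|\sR_{\bV\bY})\big).
\]
The right-hand side is at most $Kk(\log|\mathcal Y|+G)$, and $G$ is finite.
\end{IEEEproof}

Suppose that the theorem fails. Then for some $\eta$ and $\theta>G$ there is a sequence of tuples $(k,n,f,\cA)$ with $k\to\infty$, $\sP(\cA)\ge\eta$, and $\sR(\cA)<e^{-k\theta}$. Fix $\xi,\rho\in(0,1/4)$. Below, $o(\cdot)$ refers to $k\to\infty$ with these parameters fixed, and it is uniform in $n$. We construct a scheme that contradicts the definition of $G$.

\step{Step 1: The decision center's observation.}
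Let $\tau=k\theta+\log(\eta/2)$. Since $\sP(\cA\cap\{L\le\tau\})\le e^\tau\sR(\cA)\le\eta/2$, we have $\sP(L>\tau)\ge\eta/2$. Define $\cB=\{L\ge\tau-k^{2/3}\}$. Then
\begin{equation}\label{eq:RB}
\sR(\cB)\le e^{-k\theta+o(k)} .
\end{equation}
For each $\bu$ let
\[
\cG_{\bu}\triangleq\big\{\by:\ \Gamma_{f(\bu)}(\by)>0,\ \ \sP\big((\bV,\by)\in\cB\,\big|\,\bU=\bu\big)\ge1-\xi\big\}.
\]
With probability at least $\eta/4$, the pair $(\bU,\bY)$ satisfies $\sP(L>\tau|\bU,\bY)\ge\eta/4$. Suppose that such a pair has $\bY\notin\cG_{\bU}$. Then the conditional law of $L$ puts mass at least $\eta/4$ above $\tau$ and mass at least $\xi$ below $\tau-k^{2/3}$, so its variance is at least $\xi\eta k^{4/3}/4$. By Lemma~\ref{lem:var} and Markov's inequality, this has probability $O(k^{-1/3})$. Thus $\sP(\bY\in\cG_{\bU})\ge\eta/8$ for large $k$, and
\begin{equation}\label{eq:S}
\cS\triangleq\{\bu:\Gamma_{f(\bu)}(\cG_{\bu})\ge\eta/16\}\quad\text{satisfies}\quad P_U^n(\cS)\ge\eta/16 .
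\end{equation}

\step{Step 2: The channel noise.}
By Lemma~\ref{lem:coal}, there is an integer $j_k=O(k/\log k)$ such that each $\bu\in\cS$ has a set $J=J(\bu)$ with $|J|\le j_k$ and $\Gamma_{f(\bu)}(\cG_{\bu}^J)\ge1-\xi$. Put $J(\bu)=\emptyset$ for $\bu\notin\cS$. To \emph{transmit} $\bu$, the sensor sends $\bx=f(\bu)$, and the decision center forms a list $\mathcal L\subseteq\mathcal Y^k$ from the output $\bY$ as follows.
\begin{itemize}
\item If the DMC is fully-connected, $\mathcal L$ is the Hamming ball of radius $j_k$ around $\bY$.
\item If it is partially-connected, the sensor also sends $J$ and $(x_j)_{j\in J}$ with an erasures-only code. There are $e^{o(k)}$ such messages, so $o(k)$ extra channel uses give erasure probability $o(1)$. The list consists of all $\by$ that agree with $\bY$ outside $J$ and have $\Gamma_{x_j}(y_j)>0$ for $j\in J$. Upon an erasure it is empty.
\end{itemize}
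In both cases,
\begin{equation}\label{eq:L1}
\Pr[\mathcal L\cap\cG_{\bu}\ne\emptyset]\ge1-\xi-o(1)\qquad\text{for all }\bu\in\cS .
\end{equation}
If $\Gamma_{x_j}(y_j)>0$ for all $j$ in a set $J'$, then $\bY$ agrees with $\by$ outside $J'$ with probability at most $\gamma^{-|J'|}\Gamma_{\bx}(\by)$. So in both cases $\Pr[\by\in\mathcal L]\le\binom k{j_k}\gamma^{-j_k}\Gamma_{\bx}(\by)$ for every $\by$, and
\begin{equation}\label{eq:L2}
\Pr[\mathcal L\cap\mathcal F\ne\emptyset]\le e^{o(k)}\,\Gamma_{f(\bu)}(\mathcal F)\qquad\text{for all }\bu\text{ and all }\mathcal F\subseteq\mathcal Y^k .
\end{equation}

\step{Step 3: The sensor's observation.}
Source samples are free in \eqref{eq:G}, so the sensor may look for an element of $\cS$ among several blocks. Over a fully-connected DMC it cannot report its choice reliably enough. We therefore let it choose among blocks that overlap so much that confusing them does little harm.

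Take $N+1$ independent source blocks of length $n$, numbered $0,\dots,N$. Let $T_1,\dots,T_N$ be independent random sets of positions, known to both terminals, each containing every position independently with probability $\rho$. For $1\le i\le N$, the \emph{candidate} $(\bU_{[i]},\bV_{[i]})$ takes its letters from block $i$ on $T_i$ and from block $0$ elsewhere.

Let $\bU_0$ be the sensor's part of block $0$. The pair $(\bU_0,\bU_{[1]})$ is i.i.d.\ with the positive pmf $(1-\rho)P_U(u)\mathbf 1\{u=u'\}+\rho P_U(u)P_U(u')$. Let $\kappa$ be its constant in \eqref{eq:rev}, and put $p_0=(\xi\eta/16)^\kappa$. Let $\mathcal D$ be the set of $\bu$ with $\Pr[\bU_{[1]}\in\cS|\bU_0=\bu]<p_0$. By \eqref{eq:rev} and \eqref{eq:S},
\[
p_0\ge\Pr[\bU_0\in\mathcal D,\ \bU_{[1]}\in\cS]\ge\big(P_U^n(\mathcal D)\,\eta/16\big)^\kappa ,
\]
so $P_U^n(\mathcal D)\le\xi$. Choose $N$ with $(1-p_0)^N\le\xi$. It depends neither on $n$ nor on $k$. The sequences $\bU_{[i]}$ are i.i.d.\ given $\bU_0$, so at least one of them lies in $\cS$ with probability at least $1-2\xi$.

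In the new scheme, the sensor transmits the first $\bU_{[i]}$ that lies in $\cS$, or $\bU_{[1]}$ if there is none. The decision center accepts if $(\bV_{[i']},\by)\in\cB$ for some $i'$ and some $\by\in\mathcal L$. Let $p$ and $q$ be the acceptance probabilities when the sources are i.i.d.\ $P$ and i.i.d.\ $R$, respectively.

\step{Analysis under $P$:}
Condition on the sets $T_1,\dots,T_N$, on all of the sensor's observations, and on all channel outputs. This fixes the chosen index $i$ and the list, and $\bV_{[i]}$ has law $P_{V|U}^n(\cdot|\bU_{[i]})$. If the list meets $\cG_{\bU_{[i]}}$, the conditional acceptance probability is at least $1-\xi$. With \eqref{eq:L1} we obtain
\begin{equation}\label{eq:p}
p\ge1-4\xi-o(1).
\end{equation}

\step{Analysis under $R$:}
By \eqref{eq:L2} and the union bound,
\[
q\le e^{o(k)}\sum_{i,i'=1}^N\E\big[\Gamma_{f(\bU_{[i]})}(\cB_{\bV_{[i']}})\big].
\]
Averaged over the random sets, $(\bU_{[i]},\bV_{[i']})$ is i.i.d.\ $(1-t)R+tR_UR_V$, where $t=0$ if $i=i'$ and $t=1-(1-\rho)^2\le2\rho$ otherwise. Let $\omega=\exp(-2K_R\rho)$, with $K_R$ from Lemma~\ref{lem:har}. Decompose $\cB$ as in \eqref{eq:rect}. By \eqref{eq:har} and H\"older's inequality, each of the $N^2$ terms is at most
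\[
\sum_{\bx\in\mathcal X^k}\big(\E_{R^n}[\phi_{\bx}\psi_{\bx}]\big)^\omega\le|\mathcal X|^{k(1-\omega)}\,\sR(\cB)^\omega .
\]
Together with \eqref{eq:RB}, this gives
\begin{equation}\label{eq:q}
\log(1/q)\ge k\big(\omega\theta-(1-\omega)\log|\mathcal X|\big)-o(k).
\end{equation}

\step{Conclusion:}
For each value of $(T_1,\dots,T_N)$, the new encoder is deterministic and has $k+o(k)$ channel uses. Its divergence in \eqref{eq:G} is thus at most $G(k+o(k))$. The random sets have the same law under both sources, so the same bound holds for the joint law of these sets and everything else the decision center sees. Data processing gives $G(k+o(k))\ge p\log(1/q)-\log2$. By \eqref{eq:p} and \eqref{eq:q},
\[
G\ge(1-4\xi)\big(\omega\theta-(1-\omega)\log|\mathcal X|\big).
\]
Letting $\xi,\rho\to0$ yields $G\ge\theta$, a contradiction.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{app:conv}
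Fix $\delta>0$ and schemes with $\alpha_n\le\epsilon$, and let $z=\sigma\Phi^{-1}(\epsilon)$. By the central limit theorem, $\sP(A+B\le(z+\delta)\sqrt n)$ has a limit larger than $\epsilon$. (If $\sigma=0$, the limit is one.) So the intersection of this event with acceptance has $\sP$-probability bounded away from zero.

Split the intersection according to the integer $j$ with $(j-1)\delta\sqrt n<A\le j\delta\sqrt n$. Since $A/\sqrt n$ has mean zero and bounded variance, a bounded number of values of $j$ carry at least half of its probability. Hence there is an $\eta>0$, and for each large $n$ an integer $j$, such that the event
\[
\mathcal E\triangleq\big\{(\bV,\bY)\in\cA,\quad A\le j\delta\sqrt n,\quad B\le(z+2\delta-j\delta)\sqrt n\big\}
\]
has $\sP(\mathcal E)\ge\eta$. On $\mathcal E$ we have $A+B\le(z+2\delta)\sqrt n$, so \eqref{eq:com} gives
\begin{equation}\label{eq:red}
\beta_n\ge\sQ(\mathcal E)\ge e^{-nE-(z+2\delta)\sqrt n}\,\sR(\mathcal E).
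\end{equation}

If the DMC is fully-connected, then $A=0$. So $\mathcal E$ depends only on $(\bV,\bY)$, and Theorem~\ref{thm:sc} applies to it.

If the DMC is partially-connected, append one channel use, in which the sensor sends $x_0$ if $A\le j\delta\sqrt n$ and $x_1$ otherwise. In the definition of $\mathcal E$, replace the condition on $A$ by $Y_{k+1}=y^*$. By \eqref{eq:pc}, the probability of the resulting region is $\Gamma_{x_0}(y^*)$ times that of $\mathcal E$, under both $\sP$ and $\sR$. Apply Theorem~\ref{thm:sc} to this region, with $\eta\Gamma_{x_0}(y^*)$ in place of $\eta$.

In both cases $\sR(\mathcal E)\ge e^{-(k+1)(G+\delta)}$ for large $n$. Insert this in \eqref{eq:red}. Since $\delta$ is arbitrary, the converse follows.

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{app:ach}
We analyze the scheme of Section~\ref{sec:uses}. Whenever the integer $j$ is available at the decision center, it is correct, and $A-\delta\sqrt n<j\delta\sqrt n\le A$.

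\step{Analysis of $\alpha_n$:}
The erasures-only code carries one of $2k+2$ messages in at least $\delta k$ channel uses, so its erasure probability vanishes. Since $k\to\infty$, so does the overflow probability. By \eqref{eq:B},
\[
\alpha_n\le\sP\big(A+B<(z-\delta)\sqrt n\big)+o(1).
\]
The right-hand side tends to $\Phi(\Phi^{-1}(\epsilon)-\delta/\sigma)<\epsilon$ if $\sigma>0$, and to zero if $\sigma=0$. So $\alpha_n\le\epsilon$ for large $n$.

\step{Analysis of $\beta_n$:}
Acceptance implies $(\bV,\bY)\in\cB$ and $A+B\ge(z-2\delta)\sqrt n$. By \eqref{eq:com},
\begin{equation}\label{eq:achb}
\beta_n\le e^{-nE-(z-2\delta)\sqrt n}\,\sR(\cB).
\end{equation}
Now use \eqref{eq:B} and $r\ell=(1-\delta)k+O(1)$. Since $\delta$ is arbitrary, achievability follows.

\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
Here $R=P_VQ_{U|V}$, $A=0$, $\sigma=\sigma_V$, and $R_U\ne P_U$.

\step{Converse:}
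Two admissible codewords $\bx,\bx'$ differ in at most $2C_n/c_{\min}$ positions. For $(x,x')\ne(0,0)$, count the positions at which they show the pair $(x,x')$, and divide by $C_n$. The result is feasible in \eqref{eq:LP}, so $D(\Gamma_{\bx}\|\Gamma_{\bx'})\le G_cC_n$. The derivation of \eqref{eq:red} did not use the number of channel uses, and Lemma~\ref{lem:two} gives $\sR(\mathcal E)\ge e^{-G_cC_n-O(\sqrt{C_n})}$.

\step{Achievability:}
Let $\lambda$ be optimal in \eqref{eq:LP}. Build two codewords $\bx,\bx'$ that show each pair $(x,x')\ne(0,0)$ at $\lfloor C_n\lambda(x,x')\rfloor$ positions and are zero elsewhere. This is possible for large $n$, and both codewords are admissible. Fix $\mu>0$ so small that $R_U^n(\cT_\mu(P_U))\le e^{-c_1n}$ for some $c_1>0$ and all large $n$. The sensor sends $\bx$ if $\bU\in\cT_\mu(P_U)$, and $\bx'$ otherwise. Let
\[
\cB=\big\{\log\big(\Gamma_{\bx}(\bY)/\Gamma_{\bx'}(\bY)\big)\ge(G_c-\delta)C_n\big\}.
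\]
Chebyshev's inequality gives $\sP(\cB)\to1$, and $\sR(\cB)\le e^{-(G_c-\delta)C_n}+e^{-c_1n}$. The last term is negligible because $C_n=o(n)$. The decision center accepts if $\cB$ occurs and $B\ge(z-2\delta)\sqrt n$. As in Appendix~\ref{app:ach}, we get $\alpha_n\le\epsilon$ for large $n$ and the bound \eqref{eq:achb}, which completes the proof.

\section{Achievability Proof of Theorem~\ref{thm:exp}}\label{app:expach}
Fix $\delta>0$. By the method of types, the sets
\begin{equation}\label{eq:types}
\cT_\mu(P_U)\times\cT_\mu(P_V),\qquad\cT_\mu(Q_U)\times\cT_\mu(P_V),\qquad\mathcal U^n\times\cT_\mu(P_V)
\end{equation}
have $Q^n$-probabilities whose exponents tend to $E_1$, $E_3$, and $D(P_V\|Q_V)$ as $\mu\to0$. We call a term \emph{negligible} if its exponent exceeds $E_i$ for small enough $\mu$, and we fix such a $\mu>0$.

\subsection{Achievability of \eqref{eq:exp1}}
Here $A$, $B$, and \eqref{eq:com} refer to the pmf $R$ of Theorem~\ref{thm:exp}. Let
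\begin{equation}\label{eq:zeta}
\zeta_n=\sqrt{\log(n/C_n^2)},\qquad\text{so that}\quad\zeta_n\to\infty\quad\text{and}\quad e^{-\zeta_n^2/2}=C_n/\sqrt n .
\end{equation}
Put $t=\sigma_a\zeta_n\sqrt n$ and $s=(\sigma_b\Phi^{-1}(\epsilon)-\delta)\sqrt n$. Since $D(P_V\|Q_V)\le E_i<E_2$, there is a $d'\in(0,d)$ with $D(P_V\|Q_V)+d'>E_i$. If both hypotheses are constrained, let $\mathcal Z=\cT_\mu(Q_U)$ for $i=1$ and $\mathcal Z=\cT_\mu(P_U)$ for $i=3$. Otherwise let $\mathcal Z=\emptyset$.

\step{Sensor:} Send $\hat x$ in the first $w$ positions and $0$ afterwards, where $w=0$ if $\bU\in\mathcal Z$, and otherwise
\[
w=\min\big\{n,\ \lfloor(-t-A)^+/d'\rfloor\big\}.
\]

\step{Decision Center:} Accept if $\bV\in\cT_\mu(P_V)$, $B\ge s$, and
\begin{equation}\label{eq:walk}
\sum_{j=1}^{m}\log\frac{\Gamma_0(Y_j)}{\Gamma_{\hat x}(Y_j)}\ge md'-n^{1/4}\qquad\text{for all }m\le n .
\end{equation}

\step{Analysis of the cost:}
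Consider first the hypothesis under which $\bU\sim R_U^n$. If $\sigma_a=0$, then $w=0$ almost surely. Otherwise put $\lambda=\zeta_n/(\sigma_a\sqrt n)$. We have $(y)^+\le e^{\lambda y}/\lambda$ for all $y$, and $n\lambda^3\to0$. Hence
\[
\E[(-t-A)^+]\le\frac1\lambda\exp\Big(-\lambda t+\frac{n\lambda^2\sigma_a^2}2+O(n\lambda^3)\Big)=\frac{\sigma_aC_n}{\zeta_n}\,(1+o(1)).
\]
The expected cost is therefore $o(C_n)$. Under the other hypothesis, if it is constrained, $\bU\notin\mathcal Z$ has exponentially small probability, and the expected cost vanishes.

\step{Analysis of $\alpha_n$:}
Under $\cH=0$ we have $w=0$ with probability tending to one. This follows from Chebyshev's inequality if $i=1$, and from the choice of $\mathcal Z$ if $i=3$. Under the all-zero input, the sum in \eqref{eq:walk} minus $md'$ is a random walk with drift $d-d'>0$. Its infimum is almost surely finite, so \eqref{eq:walk} holds with probability tending to one. Thus $\alpha_n\le\sP(B<s)+o(1)$, which is below $\epsilon$ for large $n$.

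\step{Analysis of $\beta_n$:}
Given the sources, the inequality in \eqref{eq:walk} for $m=w$ holds with probability at most $e^{n^{1/4}-wd'}$, by Markov's inequality for the likelihood ratio. In view of \eqref{eq:types}, the contributions of $\bU\in\mathcal Z$ and of $w=n$ are negligible. In all other cases $wd'\ge-t-A-d'$. By \eqref{eq:com}, these cases contribute at most
\[
\E_{R^n}\Big[e^{-nE_i-A-B}\,e^{n^{1/4}+t+A+d'}\,\mathbf 1\{B\ge s\}\Big]\le e^{-nE_i+t-s+n^{1/4}+d'} .
\]
So $-\log\beta_n\ge nE_i-t+s-o(\sqrt n)$, and $\delta$ is arbitrary.

\subsection{Achievability of \eqref{eq:exp2}}
The sensor acts as in \cite{BSW}. It sends $0^n$ on $\cT_\mu(P_U)$, and also on $\cT_\mu(Q_U)$ if both hypotheses are constrained. Otherwise it sends $\hat x^n$. The constrained expected costs vanish. The decision center accepts if $\bV\in\cT_\mu(P_V)$ and
\[
\sum_{j=1}^n\log\frac{P_V(V_j)\Gamma_0(Y_j)}{Q_V(V_j)\Gamma_{\hat x}(Y_j)}\ge\tau\triangleq nE_2+(\sigma_2\Phi^{-1}(\epsilon)-\delta)\sqrt n .
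\]
By the central limit theorem, $\alpha_n\le\epsilon$ for large $n$. The input $\hat x^n$ contributes at most $e^{-\tau}$ to $\beta_n$, and the contribution of the input $0^n$ is negligible by \eqref{eq:types}.

\section{Converse Proof of Theorem~\ref{thm:exp}}\label{app:expconv}
Fix $\delta>0$ and admissible schemes with $\alpha_n\le\epsilon$. Let $w(\bu)$ be the number of non-zero symbols of $f(\bu)$, and let $\cS_0=\{\bu:w(\bu)\le\delta\sqrt n\}$. As in \cite{BSW}, Markov's inequality shows that under each constrained hypothesis
\begin{equation}\label{eq:light}
\Pr[\bU\notin\cS_0]\le\frac{C_n}{c_{\min}\delta\sqrt n}\to0 .
\end{equation}

\subsection{Converse to \eqref{eq:exp1}}
Bound \eqref{eq:light} holds under both $P_U^n$ and $R_U^n$. Let $\psi(\bv)=\Gamma_{0^n}(\cA_{\bv})$. For $\bu\in\cS_0$,
\begin{equation}\label{eq:sand}
\gamma^{\delta\sqrt n}\psi(\bv)\le\Gamma_{f(\bu)}(\cA_{\bv})\le\gamma^{-\delta\sqrt n}\psi(\bv).
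\end{equation}
Let $\mathcal D_0=\{\bv:\psi(\bv)\ge\gamma^{\delta\sqrt n}/n\}$. By \eqref{eq:light} and \eqref{eq:sand}, $1-\epsilon\le P_V^n(\mathcal D_0)+1/n+o(1)$. With $\zeta_n$ from \eqref{eq:zeta}, define
\[
\cS_1=\cS_0\cap\{A\le-\sigma_a(\zeta_n-\delta)\sqrt n\},\qquad
\mathcal D_1=\mathcal D_0\cap\{B\le(\sigma_b\Phi^{-1}(\epsilon)+\delta)\sqrt n\}.
\]
By the central limit theorem, $P_V^n(\mathcal D_1)$ is bounded away from zero. If $\sigma_a>0$, the Berry--Esseen theorem and \eqref{eq:light} give
\[
R_U^n(\cS_1)\ge\Phi(\delta-\zeta_n)-O(C_n/\sqrt n).
\]
The ratio of $\Phi(\delta-\zeta_n)$ to $e^{-\zeta_n^2/2}=C_n/\sqrt n$ tends to infinity. So $R_U^n(\cS_1)\ge n^{-1/2}$ for large $n$. If $\sigma_a=0$, this follows directly from \eqref{eq:light}.

Now \eqref{eq:rev} gives $R^n(\cS_1\times\mathcal D_1)\ge n^{-K}$ for large $n$. By \eqref{eq:sand}, every source pair in this product is accepted with probability at least $\gamma^{2\delta\sqrt n}/n$. Using \eqref{eq:com}, we conclude that
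\[
-\log\beta_n\le nE_i-\sigma_a(\zeta_n-\delta)\sqrt n+\big(\sigma_b\Phi^{-1}(\epsilon)+\delta\big)\sqrt n+2\delta\sqrt n\log\frac1\gamma+(K+1)\log n .
\]
Since $\delta$ is arbitrary, this proves the converse.

\subsection{Converse to \eqref{eq:exp2}}
For each $\bv$, let $\bar\bx(\bv)$ minimize $\Gamma_{\bx}(\cA_{\bv})$ over $\bx\in\mathcal X^n$, and define
\[
Z=\sum_{j=1}^n\log\frac{P_V(V_j)}{Q_V(V_j)}+\sum_{j=1}^n\log\frac{\Gamma_{X_j}(Y_j)}{\Gamma_{\bar x_j(\bV)}(Y_j)} .
\]
For every $\tau$,
\begin{equation}\label{eq:Z}
\beta_n\ge\sum_{\bv}Q_V^n(\bv)\,\Gamma_{\bar\bx(\bv)}(\cA_{\bv})\ge\E_{\sP}\big[e^{-Z}\mathbf 1\{(\bV,\bY)\in\cA\}\big]\ge e^{-\tau}\big(\sP(Z\le\tau)-\epsilon\big).
\end{equation}

Call position $j$ \emph{irregular} if $(X_j,\bar x_j(\bV))\ne(0,\hat x)$. The number $m$ of irregular positions is a function of $(\bU,\bV)$. Form $Z'$ from $Z$ by replacing the channel term at each irregular position by $\log(\Gamma_0(Y_j')/\Gamma_{\hat x}(Y_j'))$, with fresh independent $Y_j'\sim\Gamma_0$. Under $\cH=0$, the variable $Z'$ is a sum of $n$ i.i.d.\ terms with mean $E_2$ and variance $\sigma_2^2$.

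Since $\hat x$ is unique, there is a $c_1>0$ with $D(\Gamma_0\|\Gamma_x)\le d-c_1$ for all $x\ne\hat x$. Given $(\bU,\bV)$, the difference $Z-Z'$ therefore has mean at most $Kw(\bU)-c_1m$ and variance at most $Km$. By Chebyshev's inequality,
\[
\Pr\big[Z-Z'>Kw(\bU)+n^{1/4}\,\big|\,\bU,\bV\big]\le\frac{Km}{(c_1m+n^{1/4})^2}\le\frac K{4c_1n^{1/4}} .
\]
Since \eqref{eq:light} holds for every $\delta>0$, we have $w(\bU)/\sqrt n\to0$ in probability. Hence $(Z-Z')^+/\sqrt n\to0$ in probability. For $\tau=nE_2+(\sigma_2\Phi^{-1}(\epsilon)+\delta)\sqrt n$, the central limit theorem now gives $\liminf_n\sP(Z\le\tau)>\epsilon$. By \eqref{eq:Z}, $-\log\beta_n\le\tau+O(1)$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, pp.~533--542, 1986.
\bibitem{WW} H.~Wu and S.~Watanabe, ``Distributed hypothesis testing against dependence,'' arXiv:2608.24403, 2026.
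\bibitem{SG} S.~Sreekumar and D.~G\"und\"uz, ``Distributed hypothesis testing over discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp.~2044--2066, 2020.
\bibitem{SW} S.~Salehkalaibar and M.~Wigger, ``Distributed hypothesis testing based on unequal-error protection codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{SG2} S.~Sreekumar and D.~G\"und\"uz, ``Strong converse for testing against independence over a noisy channel,'' arXiv:2004.00775, 2020.
\bibitem{Han} T.~S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, pp.~759--772, 1987.
\bibitem{SP} H.~Shalaby and A.~Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, pp.~254--267, 1992.
\bibitem{Wat} S.~Watanabe, ``Neyman--Pearson test for zero-rate multiterminal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~4923--4939, 2018.
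\bibitem{BSW} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Distributed detection under stringent resource constraints,'' arXiv:2601.07989, 2026.
\bibitem{BW} C.~Bouette and M.~Wigger, ``Multi-sensor distributed hypothesis testing in the low-power regime,'' arXiv:2511.00645, 2025.
\bibitem{LHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, pp.~103--163, 2019.
\bibitem{ST} K.~R. Sahasranand and H.~Tyagi, ``Communication complexity of distributed high dimensional correlation testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Csi} I.~Csisz\'ar, ``I-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, pp.~146--158, 1975.
\bibitem{Str} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, pp.~689--723, 1962.
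\bibitem{IMR} R.~Impagliazzo, C.~Moore, and A.~Russell, ``An entropic proof of Chang's inequality,'' \emph{SIAM J. Discrete Math.}, vol.~28, pp.~173--176, 2014.
\bibitem{Ham} R.~S. Hamilton, ``A matrix Harnack estimate for the heat equation,'' \emph{Comm. Anal. Geom.}, vol.~1, pp.~113--126, 1993.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~1062--1097, 2013.
\bibitem{KKL} J.~Kahn, G.~Kalai, and N.~Linial, ``The influence of variables on Boolean functions,'' in \emph{Proc. 29th FOCS}, pp.~68--80, 1988.
\bibitem{BKKKL} J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson, and N.~Linial, ``The influence of variables in product spaces,'' \emph{Israel J. Math.}, vol.~77, pp.~55--64, 1992.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
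\end{document}
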